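# Stationary Bias and a Step-Size Threshold in Overparameterized Two-Timescale Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

When the fast equilibrium is isolated, the stationary bias of constant-step two-timescale stochastic approximation stays small however widely the step sizes are separated. We show that this fails when the fast equilibria form a manifold, as they do in overparameterized models. For fast step $\eta$ and slow step $\varepsilon$, noise moves the fast iterate along the manifold at a rate $\eta^r$, where $r\ge2$ is an integer. Under a nondegeneracy condition, the stationary law concentrates on the equilibria if and only if $\varepsilon/\eta^r\to\infty$. When the motion is an elliptic diffusion, we expand the stationary law to every order on both sides of this threshold. Above it, for $r=2$, the bias is led by a term $\eta^2/\varepsilon$. Below it, the slow iterate concentrates at a point selected by the noise, and an error of order one survives averaging and Richardson–Romberg extrapolation. The input may be a Markov chain controlled by the iterates. For Oja's subspace rule with a regression readout, the threshold is $\varepsilon\asymp\eta^3$, and the readout acquires an explicit ridge penalty proportional to $\eta^3/\varepsilon$. Anchoring the fast variable to its own slow average removes the threshold.

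## 1 Introduction

Stochastic approximation (SA) looks for a zero of an averaged field using noisy evaluations. With constant steps the iterates never settle, and their long-run mean misses the target by the *stationary bias*. In two-timescale SA, a fast variable $x$ with step $\eta$ is coupled to a slow variable $\theta$ with step $\varepsilon=\eta\rho$.

Madhusudanarao and Singh [1] proved that the bias is $\eta b(\rho)+O(\eta^{3/2})$ uniformly as $\rho\downarrow0$, with $b$ analytic at zero. The long relaxation time of $\theta$ could have produced a factor $1/\rho$, and they show that this factor cancels. Their theorem supports a standard design rule: once $\rho$ is small, making it smaller costs time but not accuracy.

The cancellation depends on the fast equilibrium being isolated. A model with redundant parameters or a continuous symmetry has a manifold of fast equilibria for each $\theta$. The averaged field exerts no force along this manifold, so noise moves $x$ along it. The rate is $\eta^2$ per iteration for nondegenerate noise, and can be a higher power $\eta^r$ otherwise. We call this rate the *hidden clock*, because the averaged dynamics do not display it. The slow variable must follow the motion while relaxing at rate $\varepsilon$.

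We determine the outcome of this competition. Theorem 1 shows, under a nondegeneracy condition, that the stationary law concentrates on the equilibria exactly when $\varepsilon/\eta^r\to\infty$. Above this threshold the factor $1/\rho$ no longer cancels. For $r=2$ and an observable $f$ that takes one value $f^\star$ on the equilibria, Theorem 2 gives
$$
\mathbb E f-f^\star=\frac{\eta^2}{\varepsilon}b_{-1}+\eta b_0+\varepsilon b_1+\frac{\varepsilon^2}{\eta}b_2+O\!\left(\frac{\eta^4}{\varepsilon^2}+\frac{\varepsilon^3}{\eta^2}\right).\tag{1}
$$
The terms in $b_0,b_1,b_2$ have the form found in [1]. The first term is a pole of $b(\rho)$, and we characterize when it occurs.

Below the threshold, Theorem 3 shows that $\theta$ follows a different averaged equation, selected by the noise. Its covariance tends to zero, so the slow iterate appears to have converged even though the residual stays of order one. Extrapolation cannot repair this error, but a modification of the recursion can (Theorem 4). Theorem 5 computes the whole transition for online principal component regression.

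**Related work.** Constant-step two-timescale bias is studied for linear recursions in [2] and for nonlinear ones in [1, 3]. All three assume an isolated fast equilibrium. The phase transition in [4] also concerns that case and is governed by the regularity of the coupling. Without a unique fast equilibrium, decreasing-step theory gives differential inclusions [5, 6], and Borkar [6] names the selection of the fast invariant measure as an open problem. Theorem 3 gives a selection principle for constant steps and a manifold of equilibria.

For one timescale, noise-induced motion on a manifold of equilibria is due to Katzenberger [7] and was applied to stochastic gradient descent in [8]. The limit map of the fast flow is used for bilevel problems in [9]. Studies of representational drift derive rates $\eta^3$ from diffusion approximations [10, 11] and observe that a readout must adapt to compensate [12]. Our contribution is the stationary theory of the coupled recursion.

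The proofs use perturbed test functions [13], which are related to the generator method of [14]. The anchor is borrowed from smoothed descent–ascent [15], where it serves a different purpose.

**Notation.** Smooth means $C^\infty$. Vector fields act on functions by differentiation, and $\nu f=\int f\,d\nu$. Constants may depend on the model, the observable and the order of an expansion. They do not depend on sufficiently small positive $\eta,\rho$, or on the choice of invariant law.

## 2 Model and Assumptions

### 2.1 Recursion and Coordinates

Let $z=(x,\theta)\in\mathbb R^{d_x}\times\mathbb R^{d_\theta}$ and $G=(H,F)$. The recursion is
$$
x_{k+1}=x_k+\eta H(Y_k,z_k),\qquad \theta_{k+1}=\theta_k+\varepsilon F(Y_k,z_k).\tag{2}
$$
Given the past, $Y_{k+1}$ has law $P_{z_k}(Y_k,\cdot)$ on a finite set $\mathsf Y$. Let $\mu_z$ be the invariant law of $P_z$, and set
$$
\mu f(z)=\sum_y\mu_z(y)f(y,z),\qquad \bar G=(\bar H,\bar F)=\mu G,\qquad X_H=\bar H\cdot\nabla_x,\qquad X_F=\bar F\cdot\nabla_\theta .
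$$

Let $\mathcal M$ be a manifold of zeros of $\bar H$, as in Assumption 2 below, and let $M_\theta$ be its fibre over $\theta$. Let $U$ be the set of points whose $X_H$-trajectory converges to a point of $\mathcal M$. Denote that limit by $\Phi(z)$.

On $\mathcal M$, put $A=\partial_x\bar H$. Let $A^\#$ invert $A$ on its range and vanish on its kernel. Define
$$
\Lambda=-A^\#\partial_\theta\bar H,\qquad \mathcal T=(\Lambda\bar F,\bar F),\qquad S=\partial_\theta\bar F+\partial_x\bar F\,\Lambda.\tag{3}
$$
The field $\mathcal T$ is tangent to $\mathcal M$ and describes the reduced slow dynamics. Its zeros form the equilibrium set
$$
E=\{z\in\mathcal M:\bar F(z)=0\}.
$$

An *observable* is a smooth function of $z$. It is *identified* if it has a constant value $f^\star$ on $E$. Examples are the residual $\|\bar G\|^2$ and any prediction that is the same at all equilibria.

### 2.2 Standing Assumptions

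**Assumption 1 (Smoothness).** The maps $G(y,\cdot)$ and $z\mapsto P_z$ are smooth, and each $P_z$ is irreducible.

**Assumption 2 (Fast stability).** The set $\mathcal M\subset\{\bar H=0\}$ is an embedded manifold without boundary, of dimension $d_\theta+d_0$. At each of its points, $A$ has $d_x-d_0$ eigenvalues with negative real part.

**Assumption 3 (Slow stability).** The set $E$ is nonempty, compact and connected, and $S$ is Hurwitz on $E$. Every $\mathcal T$-trajectory in $\mathcal M$ converges to a point of $E$.

The last requirement can always be met by shrinking $\mathcal M$ to the basin of $E$. For $d_0=0$, the two spectral conditions are those of [1].

**Assumption 4 (Confinement).** The invariant laws $\pi$ of $(Y_k,z_k)$ under consideration are supported in $\mathsf Y\times K$, for a fixed compact set $K\subset U$.

Compact confinement is also assumed in [3, 14]. We do not require $\pi$ to be unique. Section 7 treats finite runs without Assumption 4.

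## 3 Geometry, Noise, and the Hidden Clock

### 3.1 The Two Relaxation Maps

At an isolated equilibrium one computes the bias by inverting a Jacobian. Here the Jacobian is singular, and we integrate along trajectories instead. The following fact is classical in substance; see [16]. Appendix A includes a proof.

**Lemma 1 (Limit map).** *Let $Z$ be an embedded manifold of zeros of a smooth vector field $X$. Suppose that, at each point of $Z$, the linearization has $\operatorname{codim}Z$ eigenvalues with negative real part. Then the points whose trajectories converge to a point of $Z$ form an open set. On this set the flow $\varphi_t$ has a smooth limit $\varphi_\infty$, and*
$$
\mathcal Jf=\int_0^\infty(f\circ\varphi_t-f\circ\varphi_\infty)\,dt\qquad\text{satisfies}\qquad X\mathcal Jf=f\circ\varphi_\infty-f.\tag{4}
$$
*The operator $\mathcal J$ is continuous on smooth functions.*

For $X_H$, the limit map is $\Phi$ and we call the operator $\mathcal J_1$. For $\mathcal T$, we write $\Psi:\mathcal M\to E$ and $\mathcal J_2$.

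### 3.2 The Hidden Clock

The expected one-step change of a function $h$ is
$$
\Delta h(y,z)=\sum_{y'}P_z(y,y')\,h\bigl(y',x+\eta H(y,z),\theta+\varepsilon F(y,z)\bigr)-h(y,z).
$$
Write $\Delta_0$ for this operator at $\varepsilon=0$.

A function of $(y,z)$ and of small parameters $t$ is *regular* if it is smooth in $(z,t)$ near $U\times\{0\}$. In identities between functions, $O(\alpha)$ denotes $\alpha$ times a regular function. The parameters are $(\eta,\rho)$ unless stated otherwise.

**Definition.** Let $r\ge2$ be an integer and $\mathcal L$ a linear operator on $C^\infty(\mathcal M)$. The pair $(r,\mathcal L)$ is a *hidden clock* if every $v\in C^\infty(\mathcal M)$ has a lift $v^\circ=v\circ\Phi+\sum_{j=1}^r\eta^jv_j$ such that
$$
\Delta_0v^\circ=\eta^r(\mathcal Lv)\circ\Phi+O(\eta^{r+1}),\tag{5}
$$
where the $v_j\in C^\infty(\mathsf Y\times U)$ depend linearly and continuously on $v$.

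We call $\mathcal L$ *elliptic* if $d_0\ge1$ and $\mathcal L$ is a second-order differential operator along the fibres, with $\mathcal L1=0$ and positive definite principal part on each fibre.

A hidden clock always exists. To describe it, let $\mathcal U$ solve $\mathcal U-P_z\mathcal U=H-\bar H$ with $\mu\mathcal U=0$. On $\mathcal M$ define
$$
Q=\mu\bigl[HH^\top+H(P_z\mathcal U)^\top+(P_z\mathcal U)H^\top\bigr],\qquad \zeta=\mu\bigl[P_z(\partial_x\mathcal U)\,H\bigr].
$$
These are the long-run covariance and the direct Markov response of the fast update, as in [1].

**Proposition 1 (Existence).** *Under Assumptions 1–2, a hidden clock of order $2$ is given by*
$$
\mathcal Lv=\tfrac12\operatorname{Tr}\bigl(Q\,\partial_x^2(v\circ\Phi)\bigr)+\zeta\cdot\nabla_x(v\circ\Phi).\tag{6}
$$
*It is elliptic if $d_0\ge1$ and $Q$ is positive definite. If $(r,0)$ is a hidden clock, then there is one of order $r+1$.*

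From now on we fix a hidden clock. The informative choice is the first with $\mathcal L\ne0$.

### 3.3 Poisson Representation

Two identities connect the recursion with the operators $\mathcal L$ and $\mathcal T$. Appendix B proves them together with Proposition 1.

**Lemma 2 (Correctors).** *Under Assumptions 1–2, for $f\in C^\infty(\mathsf Y\times U)$ and $v\in C^\infty(\mathcal M)$ there are regular functions*
$$
\mathcal Cf=\mathcal J_1\mu f+O(\eta),\qquad \widehat v=v^\circ+\rho\,\mathcal C\bigl(F\cdot\nabla_\theta(v\circ\Phi)\bigr)
$$
*such that*
$$
\eta^{-1}\Delta\mathcal Cf=(\mu f)\circ\Phi-f+\rho X_F\mathcal J_1\mu f+O(\eta),\tag{7}
$$
$$
\Delta\widehat v=\eta^r\bigl[(\mathcal Lv)\circ\Phi+O(\eta)\bigr]+\varepsilon\bigl[(\mathcal Tv)\circ\Phi+\rho X_F\mathcal J_1X_F(v\circ\Phi)+O(\eta)\bigr].\tag{8}
$$
*On compact sets, the bounds are uniform over families of $f$ and $v$ that are bounded in $C^\infty$.*

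Stationarity gives $\pi(\Delta h)=0$. Under Assumption 4 we therefore have, for every observable $f$,
$$
|\pi f-\pi(f\circ\Phi)|\le C(\eta+\rho),\qquad
\bigl|\pi\bigl[(\eta^r\mathcal Lv+\varepsilon\mathcal Tv)\circ\Phi\bigr]\bigr|\le C(\eta^r+\varepsilon)(\eta+\rho).\tag{9}
$$

Call a probability measure *invariant* for an operator if it annihilates the range of that operator. Suppose $\eta,\rho\to0$ and $\varepsilon/\eta^r\to\kappa_0<\infty$. By (9), every limit law of $z$ lives on $\mathcal M$ and is invariant for $\mathcal L+\kappa_0\mathcal T$.

## 4 Stationary Mean Bias

The balance (9) suggests comparing $\varepsilon$ with $\eta^r$. The next theorem shows that this comparison decides whether the algorithm finds an equilibrium.

**Theorem 1 (Step-size threshold).** *Suppose Assumptions 1–4 hold.*

*(a) Every identified observable satisfies*
$$
|\pi f-f^\star|\le C\left(\eta+\frac{\eta^r}{\varepsilon}\right).\tag{10}
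$$

*(b) Suppose that $E$ carries no $\mathcal L$-invariant probability measure. Then, along any sequence with $\eta,\rho\to0$,*
$$
\pi\|\bar G\|^2\to0\quad\Longleftrightarrow\quad \varepsilon/\eta^r\to\infty .
$$

*(c) If $\mathcal L$ is elliptic, the hypothesis of (b) holds if and only if $\theta$ is not constant on $E$.*

*Proof idea.* Lemma 2 expresses the bias of $f$ as $O(\eta+\eta^r/\varepsilon)$ plus $\rho$ times the bias of another identified function. Iterating this relation would lose derivatives. Its action on first derivatives along $E$ is, however, multiplication by a matrix, so we can invert it pointwise. Part (b) follows from (9). The complete proof is in Appendix C.

## 5 Bias Expansions on the Two Sides of the Threshold

Throughout this section $\mathcal L$ is elliptic. Put
$$
\sigma=\frac{\eta^r}{\varepsilon},\qquad \tau=\frac{\varepsilon}{\eta^{r-1}},\qquad \kappa=\frac{\varepsilon}{\eta^r}.
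$$
The small parameters are $(\tau,\sigma)$ above the threshold and $(\eta,\kappa)$ below it. For $r=2$ we have $\tau=\rho$.

Above the threshold, the iterates diffuse near $E$ with generator $\mathcal L_Ev=\mathcal L(v\circ\Psi)|_E$. This operator is elliptic on $E$ (Appendix A). Let $\nu_E$ be its invariant law.

**Theorem 2 (Expansion above the threshold).** *Under Assumptions 1–4, every observable $f$ has coefficients $c_{ij}$ such that, for every $n$, as $\tau,\sigma\to0$,*
$$
\pi f=\sum_{i+j<n}c_{ij}\tau^i\sigma^j+O\bigl((\tau+\sigma)^n\bigr),\qquad c_{00}=\nu_Ef.\tag{11}
$$
*If $f$ is identified, then $(\pi f-f^\star)/\sigma$ has an expansion of the same form, with constant term*
$$
b_{-1}=\nu_E(\mathcal L\mathcal J_2f).
$$
*For $r=2$ this gives (1). If $\theta$ is constant on $E$, then $b_{-1}=0$ for every identified $f$. Otherwise $b_{-1}>0$ for $f=\|\bar G\|^2$.*

**Corollary 1 (Exact order of the residual).** *Under the same assumptions, let $r=2$ and let $\theta$ be nonconstant on $E$. For all sufficiently small $\eta,\rho$,*
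$$
c\min\{1,\eta^2/\varepsilon\}\le\pi\|\bar G\|^2\le C\min\{1,\eta^2/\varepsilon\}.
$$

Below the threshold, $x$ explores its fibre before $\theta$ can respond. Suppose that the projection of $\mathcal M$ onto its image $\Theta\subset\mathbb R^{d_\theta}$ is proper and has connected fibres. Let $\nu_\theta$ be the invariant law of $\mathcal L$ on $M_\theta$, and put $g(\theta)=\nu_\theta\bar F$.

**Theorem 3 (Selection and expansion below the threshold).** *Suppose these conditions and Assumptions 1, 2 and 4 hold. As $\eta,\kappa\to0$, every limit law of $z$ has the form $\int\nu_\theta\,m(d\theta)$, with $m$ invariant for $g\cdot\nabla$.*

*Suppose also that all trajectories of $\dot\theta=g(\theta)$ in $\Theta$ converge to $\theta^\dagger\in\Theta$, and that $S^\dagger=Dg(\theta^\dagger)$ is Hurwitz. Then every observable has coefficients $c'_{ij}$ such that, for every $n$,*
$$
\pi f=\sum_{i+j<n}c'_{ij}\eta^i\kappa^j+O\bigl((\eta+\kappa)^n\bigr),\qquad c'_{00}=\nu_{\theta^\dagger}f.\tag{12}
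$$
*Moreover, $\operatorname{Cov}(\theta)=\kappa V+O((\eta+\kappa)^2)$, where*
$$
S^\dagger V+V(S^\dagger)^\top+\nu_{\theta^\dagger}(\bar Fu^\top+u\bar F^\top)=0,\qquad \mathcal Lu=g-\bar F.
$$

*Proof sketch.* We remove the dependence of $f$ on each group of variables in order of speed. Above the threshold the order is the input, the directions normal to $\mathcal M$, the slow variable, and the hidden motion. Below it the last two are exchanged. What remains is a constant plus small multiples of functions to which the same argument applies. Appendix D proves both theorems and the corollary.

When $\theta$ is nonconstant on $E$, the two regimes give opposite signals. Above the threshold the residual vanishes, but $\operatorname{Cov}(\theta)$ has a nonzero limit. Below it $\operatorname{Cov}(\theta)$ vanishes, but the residual does not.

## 6 Extrapolation Along Step-Size Paths

Take $r=2$ and $\varepsilon=\eta^p$. For $1<p<2$ and $b_{-1}\ne0$, the leading exponent in (1) is $2-p<1$. The three-level weights of [1] cancel only the exponents $1$ and $p$, so they leave the order of the bias unchanged. Refining at a fixed ratio cancels the pole together with the other terms of (1).

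**Proposition 2 (Scope of extrapolation).** *Let $r=2$, let $f$ be identified, and write $m(\eta,\varepsilon)=\pi f$. For $1<p<2$, under the hypotheses of Theorem 2,*
$$
2m(\eta/2,\varepsilon/2)-m(\eta,\varepsilon)=f^\star+O(\eta^{4-2p}).
$$
*For $p>2$, under the hypotheses of Theorem 3, every finite combination $\sum_jw_j\,m(a_j\eta,a_j'\varepsilon)$ with fixed $a_j,a'_j>0$ and fixed weights summing to one converges to $\nu_{\theta^\dagger}f$.*

*Proof.* Halving both steps preserves $\rho$ and halves $\sigma$. The first combination therefore cancels every term $\sigma\rho^i$ and leaves $O(\sigma^2+\sigma\rho^n)$. Take $n$ large. The second claim follows from (12). ∎

Appendix F solves a Markov example exactly. There $f^\star=1$, whereas $\nu_{\theta^\dagger}f=0$.

## 7 Finite-Time Consequences

We now drop Assumption 4. For a run started in a compact set $K\subset U$, let $T$ be the exit time from $K$. Define the expected time average before exit by
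$$
\pi_Nf=\frac1{\bar N}\,\mathbb E\sum_{k<N\wedge T}f(Y_k,z_k),\qquad \bar N=\mathbb E(N\wedge T).
$$

**Proposition 3 (Finite runs).** *(a) The estimates above hold for $\pi_N$, under their remaining hypotheses, with the following additional errors:*

- *$C/(\eta\bar N)$ and $C/\bar N$ in the two parts of (9);*
- *$C/(\varepsilon\bar N)$ in (10) and (12);*
- *$C/(\eta^r\bar N)$ in the expansions of Theorem 2.*

*(b) Let $r=2$ and $\varepsilon=\eta^p$. Put $Z=E$ in the setting of Theorem 2 with $1<p<2$, and $Z=M_{\theta^\dagger}$ in the setting of Theorem 3 with $p>2$. If $K$ is a neighborhood of $Z$, then runs started close enough to $Z$ satisfy*
$$
\mathbb P(T\le N)\le CN\exp\bigl(-c\,\eta^{-\min\{1,|p-2|\}}\bigr).
$$

Thus both expansions describe runs of polynomial length without any confinement hypothesis.

The threshold can be removed by adding a slow copy $\tilde x$ of the fast variable. Keep the update of $\theta$, fix $\delta>0$, and use
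$$
x_{k+1}=x_k+\eta\bigl[H(Y_k,z_k)+\delta(\tilde x_k-x_k)\bigr],\qquad \tilde x_{k+1}=\tilde x_k+\varepsilon(x_k-\tilde x_k).\tag{13}
$$
This needs no further evaluations of $G$ and no knowledge of $\mathcal M$. Each point of $\tilde E=\{(x,\theta,x):(x,\theta)\in E\}$ is an equilibrium, so the target is unchanged.

**Theorem 4 (Anchoring restores uniformity).** *Under Assumptions 1–3, fix a sufficiently small $\delta>0$. There is a compact neighborhood $K$ of $\tilde E$ such that runs of (13) started close enough to $\tilde E$ satisfy, for every identified $f$,*
$$
|\pi_Nf-f^\star|\le C\left(\eta+\frac1{\varepsilon\bar N}\right),\qquad \mathbb P(T\le N)\le CNe^{-c/\eta},
$$
*uniformly for small $\eta,\rho$.*

In particular, $\lceil\eta^{-p-1}\rceil$ updates give bias $O(\eta)$ on every path $\varepsilon=\eta^p$ with $p>1$. Both results are proved in Appendix E.

## 8 Application: Online Principal Component Regression

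We learn two features by Oja's subspace rule [17] and fit a slow ridge regression to them. The inputs $\xi_k=(a_k,b_k)$ are independent and uniform on $\{\pm1\}^2\times\{\pm\beta\}$, where $0<\beta<1$. The response is $w^\top a_k$ for a fixed $w\in\mathbb R^2$. For $W_k\in\mathbb R^{3\times2}$, $\theta_k\in\mathbb R^2$ and $\lambda>0$, the updates are
$$
\begin{aligned}
W_{k+1}&=W_k+\eta(I-W_kW_k^\top)\xi_k\xi_k^\top W_k,\\
\theta_{k+1}&=\theta_k+\varepsilon\bigl[(w^\top a_k-\theta_k^\top W_k^\top\xi_k)W_k^\top\xi_k-\lambda\theta_k\bigr].
\end{aligned}
$$

Write $W=\binom{M}{n^\top}$ with $M\in\mathbb R^{2\times2}$, and let $O_s$ be rotation by the angle $s$. The matrices with $M=O_s$ and $n=0$ form a circle of fast equilibria. The coefficient of $a$ in the fitted predictor is $M\theta$. It is identified, with value $w/(1+\lambda)$.

**Theorem 5 (Separation acts as a ridge penalty).** *This recursion has the hidden clock*
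$$
r=3,\qquad \mathcal L=\omega\,\partial_s^2,\qquad \omega=\frac{\beta^4}{8(1-\beta^2)}.
$$
*There is a compact set $K$ such that runs with $\theta_0=0$ and $W_0$ close enough to the circle satisfy $\mathbb P(T\le N)\le CNe^{-c/\eta}$ and, uniformly for small $\eta,\rho$,*
$$
\pi_N(M\theta)=\frac{w}{1+\lambda+\omega\eta^3/\varepsilon}+O\!\left(\eta+\rho+\frac1{(\varepsilon+\eta^3)\bar N}\right).\tag{14}
$$

The principal subspace is learned at every small ratio. Nevertheless, on any path $\varepsilon=\eta^p$ with $p>3$, the mean coefficient over a long run tends to zero. The constant $\omega$ agrees with the drift rate that Pashakhanloo obtained for Oja's rule from a diffusion approximation [11, Eq. (7)]. Appendix G derives it for the discrete recursion and proves (14).

## 9 Conclusion

A manifold of fast equilibria adds a third clock to two-timescale SA. Under the nondegeneracy condition of Theorem 1, the separation $\varepsilon\ll\eta$ must be supplemented by $\varepsilon\gg\eta^r$. The bias has a pole in the step-size ratio, and too much separation leads to a different limit. Anchoring removes this restriction.

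Our expansions require ellipticity. When $\mathcal L$ is of first order, as for label noise, Theorem 1(a,b), the balance (9) and Theorem 4 still apply. For $r\ge3$ and $\varepsilon\gtrsim\eta^{r-1}$, we prove the bound (10) but no general expansion.

### AI Use Statement

This paper was written by an AI system.

## Appendix A. Geometry of the equilibrium manifolds

### A.1 Proof of Lemma 1

Near $z_0\in Z$, choose coordinates $z=(a,b)$ with $Z=\{b=0\}$. The equation becomes $\dot a=B_1(z)b$, $\dot b=B_2(z)b$, with $B_2(z_0)$ Hurwitz. A quadratic Lyapunov function bounds the propagator of $B_2$ by $Ce^{-2c(t-s)}$ along any path in a small chart. Trajectories from a smaller neighborhood therefore stay in the chart and converge, with $|b_t|\le C|b_0|e^{-2ct}$.

We show by induction on $|\alpha|$ that derivatives with respect to the initial point satisfy $\partial^\alpha a_t=O(1)$ and $\partial^\alpha b_t=O(e^{-ct})$. By the product rule and the induction hypothesis,
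$$
|\partial^\alpha(B_ib_t)-B_i\,\partial^\alpha b_t|\le\bigl(C|b_0|\,|\partial^\alpha z_t|+C_\alpha\bigr)e^{-ct},\qquad i=1,2,
$$
with $C$ independent of $\alpha$. Let $m(t)=\sup_{s\le t}|\partial^\alpha z_s|$. Variation of constants gives
$$
|\partial^\alpha b_t|\le(C|b_0|m(t)+C_\alpha)e^{-ct}.
$$
Integrating the equation for $a$ then gives $m(t)\le C|b_0|m(t)+C_\alpha$. For small $|b_0|$ this bounds $m$ and completes the induction.

Every derivative of $\dot z_t$ is thus $O(e^{-ct})$, so $\varphi_t$ converges exponentially together with all its derivatives. Any other trajectory converging to a point of $Z$ enters such a neighborhood in finite time. This proves openness, smoothness of $\varphi_\infty$, and continuity of $\mathcal J$. Since $X(f\circ\varphi_\infty)=0$ and $X(f\circ\varphi_t)=\partial_t(f\circ\varphi_t)$, identity (4) follows. ∎

### A.2 Tangent Spaces

At $z\in\mathcal M$, the Jacobian of $X_H$ vanishes on $T_z\mathcal M$ and has $\operatorname{codim}\mathcal M$ stable eigenvalues. Counting dimensions shows that its kernel is $T_z\mathcal M$ and that its range is the complementary stable subspace $\operatorname{ran}A\times\{0\}$. Hence $\operatorname{ran}\partial_\theta\bar H\subset\operatorname{ran}A$, and $\theta$ is a submersion on $\mathcal M$ with fibres of dimension $d_0$.

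The derivative $D\Phi$ projects onto the kernel along the range. Thus $D\Phi(0,\xi)=(\Lambda\xi,\xi)$, and $\mathcal Tv=X_F(v\circ\Phi)$ on $\mathcal M$.

At $e\in E$ we have $D\bar F(\Lambda\xi,\xi)=S\xi$. So $\bar F|_{\mathcal M}$ is a submersion there, and $E$ is a manifold of dimension $d_0$. The linearization of $\mathcal T$ has kernel $T_eE$ and range $\{(\Lambda\xi,\xi)\}$, on which it acts as $S$. Lemma 1 applies, and $D\Psi(e)$ projects onto $T_eE$ along this range.

This range is also complementary to the tangent space of the fibre. Therefore $D\Psi(e)$ maps the latter isomorphically onto $T_eE$. It follows that $\mathcal L_E$ is elliptic whenever $\mathcal L$ is.

### A.3 Elliptic Equations

We use a standard consequence of the maximum principle and the Fredholm alternative. On a compact connected manifold, a smooth elliptic second-order operator that kills constants has a unique invariant probability measure $\nu$. This measure has a smooth positive density. The kernel of the operator consists of the constants, and its range consists of the functions of $\nu$-mean zero, both in Hölder spaces and in $C^\infty$.

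In the setting of Theorem 3, the solutions can be chosen smooth in $\theta$. A proper submersion is locally trivial, so nearby fibres may be identified. For every $n$, the map
$$
(v,c)\mapsto\Bigl(\mathcal L_\theta v+c,\ \int v\Bigr),\qquad C^{n+2,1/2}\times\mathbb R\to C^{n,1/2}\times\mathbb R,
$$
is then an isomorphism depending smoothly on $\theta$, and so is its inverse. A partition of unity in $\theta$ joins the local solutions. Thus, for $f\in C^\infty(\mathcal M)$, the function $\nu_\theta f$ is smooth and $\mathcal Lv=\nu_\theta f-f$ has a solution in $C^\infty(\mathcal M)$.

## Appendix B. Poisson tools

The inverse of $I-P_z$ on $\mu_z$-centered functions is smooth in $z$, by Assumption 1.

**Proof of (7).** Put $u=\mathcal J_1\mu f$. By (4), the function
$$
f-(\mu f)\circ\Phi+H\cdot\nabla_xu+\rho(F-\bar F)\cdot\nabla_\theta u
$$
is centered. Write it as $(I-P_z)w$ with $\mu w=0$, and set $\mathcal Cf=u+\eta w$. Taylor's formula gives
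$$
\Delta\mathcal Cf=\eta\bigl[H\cdot\nabla_xu+\rho F\cdot\nabla_\theta u-(I-P_z)w\bigr]+O(\eta^2),
$$
which is (7). We write $\mathcal C_0$ for $\mathcal C$ at $\rho=0$.

**Proof of Proposition 1.** Suppose $\Delta_0h=\eta^je+O(\eta^{j+1})$ for some $e\in C^\infty(\mathsf Y\times U)$. By (7),
$$
\Delta_0(h+\eta^{j-1}\mathcal C_0e)=\eta^j(\mu e)\circ\Phi+O(\eta^{j+1}).\tag{15}
$$
If $(r,0)$ is a hidden clock, apply this to $h=v^\circ$ with $j=r+1$. The result is a hidden clock of order $r+1$.

For order $2$, let $\psi=v\circ\Phi$ and $h=\psi+\eta\,\mathcal U\cdot\nabla_x\psi$. Since $X_H\psi=0$, the terms of order $\eta$ in $\Delta_0h$ cancel. The coefficient of $\eta^2$ is
$$
e=\tfrac12\partial_x^2\psi[H,H]+\partial_x^2\psi[P_z\mathcal U,H]+\nabla_x\psi\cdot P_z(\partial_x\mathcal U)H.
$$
Now (15) gives (6). The principal part is $\frac12\Pi Q\Pi^\top$, where $\Pi$ projects onto $\ker A$ along $\operatorname{ran}A$. This proves the ellipticity claim. ∎

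**Proof of (8).** Taylor's formula in $\theta$ gives
$$
\Delta v^\circ-\Delta_0v^\circ=\varepsilon\bigl[F\cdot\nabla_\theta\psi+O(\eta)\bigr].
$$
Add (5) and $\varepsilon$ times (7) for $f=F\cdot\nabla_\theta\psi$. Since $\mu f=X_F\psi$ equals $\mathcal Tv$ on $\mathcal M$, we obtain (8).

All these constructions are linear and continuous in $f$ and $v$. Each remainder is a Taylor remainder, controlled by finitely many derivatives on a compact set. This gives the stated uniformity. ∎

## Appendix C. Proof of Theorem 1

Let $\mathcal I$ be the space of smooth functions on $U$ that vanish on $E$. Put $\Xi=\Psi\circ\Phi$ and $\sigma=\eta^r/\varepsilon$. Since $\bar F=0$ on $E$, every function of the form $X_Fh$ lies in $\mathcal I$.

**Step 1: A relation between biases.** For $\iota\in\mathcal I$, set
$$
u=\mathcal J_2\iota,\qquad R\iota=X_F\mathcal J_1\bigl[\iota+X_F(u\circ\Phi)\bigr]\in\mathcal I .
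$$
We have $\mathcal Tu=-\iota$ on $\mathcal M$. Combining (7) and (8) gives
$$
\varepsilon^{-1}\Delta(\widehat u+\rho\,\mathcal C\iota)=-\iota+\rho R\iota+\sigma\bigl[(\mathcal Lu)\circ\Phi+O(\eta)\bigr]+O(\eta).\tag{16}
$$
Hence, uniformly over bounded families of $\iota$,
$$
|\pi(\iota-\rho R\iota)|\le C(\eta+\sigma).\tag{17}
$$

**Step 2: The action on differentials.** Each $e\in E$ is fixed by both flows. For either flow, differentiating (4) gives
$$
d(\mathcal Jh)(e)=dh(e)\int_0^\infty\bigl(D\varphi_t(e)-D\varphi_\infty(e)\bigr)dt .
$$
Also $d(h\circ\Phi)(e)=dh(e)D\Phi(e)$ and $d(X_Fh)(e)=\partial_\theta h(e)\,D\bar F(e)$. Composing these rules yields a smooth matrix function $\Gamma$ on $E$, independent of $\iota$, with
$$
d(R\iota)(e)=d\iota(e)\,\Gamma(e).
$$
Its last factor is $D\bar F(e)$, so $\Gamma(e)$ vanishes on $T_eE$.

**Step 3: The squared distance.** Let $\iota_2(z)=\|z-\Xi z\|^2$. Any smooth function that vanishes on $E$ together with its differential is bounded on $K$ by $C\operatorname{dist}(z,E)^2\le C\iota_2$. By Step 2, this applies to $R\iota_2$. Thus (17) gives
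$$
\pi\iota_2\le C\rho\,\pi\iota_2+C(\eta+\sigma).
$$
For small $\rho$ we conclude that $\pi\iota_2\le C(\eta+\sigma)$.

**Step 4: A general identified observable.** Let $\iota=f-f^\star$ and define
$$
\alpha_\rho(e)=d\iota(e)\,(I-\rho\Gamma(e))^{-1},\qquad \iota_\rho(z)=\alpha_\rho(\Xi z)(z-\Xi z).
$$
Because $E$ is compact, these functions form a bounded family for small $\rho$. The covector $\alpha_\rho(e)$ vanishes on $T_eE$, which is the range of $D\Xi(e)$. Hence $d\iota_\rho(e)=\alpha_\rho(e)$.

By Step 2, the function $\iota-(\iota_\rho-\rho R\iota_\rho)$ vanishes on $E$ together with its differential. It is therefore bounded on $K$ by $C\iota_2$, uniformly in $\rho$. Step 3 and (17), applied to $\iota_\rho$, prove (a).

**Step 5: Necessity.** Sufficiency in (b) follows from (a). Conversely, suppose that $\pi\|\bar G\|^2\to0$ while $\varepsilon/\eta^r\to\kappa_0<\infty$ along a subsequence. A limit law of $z$ is supported on $E$ and, by (9), is invariant for $\mathcal L+\kappa_0\mathcal T$. Since $\mathcal T$ vanishes on $E$, this law is $\mathcal L$-invariant, a contradiction.

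**Step 6: The elliptic case.** If $\theta$ is constant on $E$, then $E$ is a component of a fibre, because it is compact and has dimension $d_0$. It then carries an $\mathcal L$-invariant law.

Otherwise put $u=\mathcal J_2\|\bar G\|^2$. This function is nonnegative and vanishes on $E$. Its Hessian at $e\in E$ is
$$
D^2u[\xi,\xi]=2\int_0^\infty\|D\bar F(e)\exp(tD\mathcal T(e))\xi\|^2dt,
$$
which is positive unless $\xi\in T_eE$. Hence $\mathcal Lu(e)\ge0$, with equality only if $T_eE$ is the tangent space of the fibre.

Equality cannot hold at every point, since $\theta$ is nonconstant on the connected manifold $E$. As $\nu_E$ has positive density, $b=\nu_E(\mathcal Lu)>0$. Solve $\mathcal L_Ev=b-\mathcal Lu$ on $E$. Then $\mathcal L(u+v\circ\Psi)=b>0$ on $E$, which excludes an invariant probability measure there. ∎

## Appendix D. The two expansions

### D.1 Proof of Theorem 2

Use the parameters $(\tau,\sigma)$. Since $\eta=\tau\sigma$ and $\rho=\tau\eta^{r-2}$, all functions in Lemma 2 remain regular. Let $\mathcal R$ be the space of regular functions, and let $\mathcal S=\mathcal R+\sigma^{-1}\mathcal I$. Appendix C gives $|\pi\iota|\le C(\eta+\sigma)\le C\sigma$ for $\iota\in\mathcal I$. Thus every element of $\mathcal S$ has bounded stationary expectation.

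Write $f\sim f'$ if
$$
f-f'=\eta^{-r}\Delta h+\tau f_1+\sigma f_2\qquad\text{for some }h\in\mathcal R,\ f_1,f_2\in\mathcal S.
$$
Every $\iota\in\mathcal I$ satisfies $\iota=\sigma(\sigma^{-1}\iota)\sim0$. Also $\sigma^{-1}O(\eta)\in\tau\mathcal R$ and $\rho\sigma^{-1}\mathcal I\subset\tau\mathcal S$, so these terms are equivalent to zero. We claim that every element of $\mathcal S$ is equivalent to a constant.

First let $f\in\mathcal R$, and let $f_0$ be its value at $\tau=\sigma=0$. Taylor's formula gives $f\sim f_0$. Identity (7), with $h=\eta^{r-1}\mathcal Cf_0$, gives $f_0\sim(\mu f_0)\circ\Phi$. This differs from $(\mu f_0)\circ\Xi$ by an element of $\mathcal I$.

For $v\in C^\infty(E)$, apply (8) to $v\circ\Psi$ and divide by $\eta^r$. Since $\mathcal T(v\circ\Psi)=0$, we obtain
$$
0\sim\bigl(\mathcal L(v\circ\Psi)\bigr)\circ\Phi\sim(\mathcal L_Ev)\circ\Xi.
$$
Choose $v$ with $\mathcal L_Ev=\mu f_0-\nu_E(\mu f_0)$ on $E$. It follows that $f\sim\nu_E(\mu f_0)$.

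Next let $\iota\in\mathcal I$. Dividing (16) by $\sigma$ and using the preceding case gives
$$
\sigma^{-1}\iota\sim(\mathcal L\mathcal J_2\iota)\circ\Phi\sim\nu_E(\mathcal L\mathcal J_2\iota).
$$
This proves the claim.

Each $f\in\mathcal S$ therefore satisfies $\pi f=c+\tau\,\pi f_1+\sigma\,\pi f_2$ with $f_1,f_2\in\mathcal S$. Iterating $n$ times and bounding the remaining expectations proves (11). Applied to $\sigma^{-1}(f-f^\star)$, it proves the second expansion and the formula for $b_{-1}$. For $r=2$ that expansion reads
$$
(\pi f-f^\star)/\sigma=b_{-1}+\rho b_0+\rho^2b_1+\rho^3b_2+O(\sigma+\rho^4).
$$
Multiplication by $\sigma=\eta/\rho$ gives (1).

If $\theta$ is constant on $E$, then $E$ is a component of a fibre and $\mathcal J_2f$ vanishes on it, so $b_{-1}=0$. Positivity in the other case was shown in Step 6 of Appendix C. ∎

### D.2 Proof of Corollary 1

The upper bound follows from (10), the identity $\eta=\rho\sigma$, and compactness of $K$. Theorem 2 gives the lower bound when $\rho$ is small and $\sigma\le\sigma_0$, for some $\sigma_0>0$.

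Suppose there were no positive lower bound for $\sigma\ge\sigma_0$ and small $\eta,\rho$. Then some sequence with $\eta,\rho\to0$ and bounded $\varepsilon/\eta^2$ would have $\pi\|\bar G\|^2\to0$. This contradicts Theorem 1. ∎

### D.3 Proof of Theorem 3

Use the parameters $(\eta,\kappa)$, so that $\rho=\kappa\eta^{r-1}$. Now write $f\sim f'$ if
$$
f-f'=\varepsilon^{-1}\Delta h+\eta f_1+\kappa f_2
$$
with $h,f_1,f_2$ regular.

**Reduction to the slow variable.** For regular $f$, Taylor's formula and (7), with $h=\rho\,\mathcal Cf_0$, give $f\sim(\mu f_0)\circ\Phi$. Identity (8), with $h=\kappa\widehat v$, gives $(\mathcal Lv)\circ\Phi\sim0$. By Appendix A.3, $f\sim\nu_\theta(\mu f_0)$.

For $w\in C^\infty(\Theta)$ we have $\varepsilon^{-1}\Delta w=F\cdot\nabla w+O(\varepsilon)$. Applying the reduction to $F\cdot\nabla w$ gives $g\cdot\nabla w\sim0$. Taking expectations and limits in these two relations proves the first assertion.

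**Expansion.** Let $\mathcal J_3$ be the operator of Lemma 1 for $g$ and $Z=\{\theta^\dagger\}$. Then
$$
w(\theta^\dagger)-w=g\cdot\nabla\mathcal J_3w\sim0.
$$
Hence every regular $f$ satisfies $f\sim\nu_{\theta^\dagger}(\mu f_0)$. Iteration proves (12) for all regular functions.

**Covariance.** Let $\mathcal Lu=g-\bar F$ and $\chi=\widehat u+\eta^{r-1}\mathcal CF$, componentwise. Then $\chi=u\circ\Phi+O(\eta)$, and Lemma 2 gives
$$
\eta^{-r}\Delta\chi=g-F+\eta e_1+\kappa e_2
$$
with $e_1,e_2$ regular. Since the next value of $\theta$ is $\theta+\varepsilon F$, the product rule yields
$$
\varepsilon^{-1}\Delta(w+\kappa\nabla w\cdot\chi)=\nabla w\cdot(g+\eta e_1+\kappa e_2)+\kappa D^2w[F,u\circ\Phi]+O(\kappa\eta).\tag{18}
$$

For a fixed vector $a$, take $f=(a\cdot(\theta-\theta^\dagger))^2$ and $w=\mathcal J_3f$. Then $g\cdot\nabla w=-f$, $\nabla w(\theta^\dagger)=0$, and
$$
D^2w(\theta^\dagger)=2\int_0^\infty e^{t(S^\dagger)^\top}aa^\top e^{tS^\dagger}dt.
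$$
By (12), $\pi(\nabla w\cdot e_i)=O(\eta+\kappa)$. Taking expectations in (18) therefore gives
$$
\pi f=\kappa\,\nu_{\theta^\dagger}\bigl(D^2w[\bar F,u]\bigr)+O((\eta+\kappa)^2)=\kappa\,a^\top Va+O((\eta+\kappa)^2).
$$
The squared mean of $\theta-\theta^\dagger$ is $O((\eta+\kappa)^2)$ by (12). This proves the covariance formula. ∎

## Appendix E. From stationary laws to finite runs

### E.1 An Exit Bound

We use a standard drift argument [18].

**Lemma 3.** *Let $a>0$ and $0<\alpha_1\le\alpha_2$. Suppose that $|h-V|\le a/4$ near $K$, that a step from $K$ changes $h$ by at most $C_0\alpha_2$, and that $\Delta h\le-c_0\alpha_1$ on $K\cap\{V\ge a\}$. If $V(z_0)\le a$, then*
$$
\mathbb P\bigl(V(z_k)\ge2a\text{ for some }k\le N\wedge T\bigr)\le CNe^{-c\alpha_1/\alpha_2^2}.
$$

*Proof.* Put $\ell=\gamma\alpha_1/\alpha_2^2$ and $L_k=\exp(\ell h(Y_k,z_k))$. For $k<T$ and $V(z_k)\ge a$, the conditional mean of $L_{k+1}/L_k$ is at most $1-c_0\ell\alpha_1+C\ell^2\alpha_2^2$. This is at most one for a small fixed $\gamma$. If $V(z_k)<a$, then $L_{k+1}\le Ce^{5\ell a/4}$.

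The expectation of $L$ at any stopping time bounded by $N\wedge T$ is thus at most $CNe^{5\ell a/4}$. Since $L_k\ge e^{7\ell a/4}$ when $V(z_k)\ge2a$, Markov's inequality finishes the proof. ∎

The function $V_1=\mathcal J_1\|\bar H\|^2$ is nonnegative and vanishes exactly on $\mathcal M$. By (7), for each fixed $a$ and small $\eta,\rho$, Lemma 3 applies to $V_1$ with $h=\mathcal C\|\bar H\|^2$ and $\alpha_1=\alpha_2=\eta$.

Suppose that $V_2\ge0$ is continuous, and that the common zeros of $V_1,V_2$ form a compact set $Z$ in the interior of $K$. Choose $a$ so that $\max\{V_1,V_2\}>2a$ near $\partial K$. A run started close to $Z$ can then exit only if $V_1$ or $V_2$ rises from below $a$ to above $2a$.

### E.2 Proof of Proposition 3

Optional stopping gives $|\pi_N(\Delta h)|\le2\sup|h|/\bar N$, with the supremum over a compact neighborhood of $K$. The earlier proofs used stationarity only through $\pi(\Delta h)=0$. They divided this identity by $\eta$, $1$, $\varepsilon$ or $\eta^r$, which produces the errors listed in (a). In Appendix D.1, the bound on elements of $\mathcal S$ becomes $C(1+1/(\eta^r\bar N))$, because $\sigma\varepsilon=\eta^r$.

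For (b) with $p<2$, let $u=\mathcal J_2\|\bar F\|^2$, $V_2=u\circ\Phi$ and $h=\widehat u$. By (8),
$$
\varepsilon^{-1}\Delta h\to-\|\bar F\|^2\circ\Phi
$$
uniformly on $K$. Lemma 3 applies with $(\alpha_1,\alpha_2)=(\varepsilon,\eta)$.

For $p>2$, let $V_2=w=\mathcal J_3\|\theta-\theta^\dagger\|^2$ and $h=w+\kappa\nabla w\cdot\chi$. One step changes $h$ by at most $C(\varepsilon+\kappa\eta)\le C\rho$. By (18), Lemma 3 applies with $(\alpha_1,\alpha_2)=(\varepsilon,\rho)$.

In both cases $\alpha_1/\alpha_2^2=\eta^{-|p-2|}$. Adding the bound for $V_1$ proves (b). ∎

### E.3 Proof of Theorem 4

Regard (13) as an instance of (2) with slow variable $(\theta,\tilde x)$. Its fast Jacobian on $\tilde E$ is $A-\delta I$, which is Hurwitz. Near $\tilde E$, its fast equilibria therefore form a manifold satisfying Assumption 2 with zero-dimensional fibres.

At a point of $\tilde E$, the reduced slow dynamics have the linearization
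$$
\dot\theta=\partial_x\bar F\,x+\partial_\theta\bar F\,\theta,\qquad \dot{\tilde x}=x-\tilde x,\qquad x=(\delta I-A)^{-1}(\partial_\theta\bar H\,\theta+\delta\tilde x).
$$
Since $\operatorname{ran}\partial_\theta\bar H\subset\operatorname{ran}A$, the subspace $\{\tilde x\in\operatorname{ran}A\}$ is invariant. Its codimension is $d_0=\dim\tilde E$. On it, $x\to\Lambda\theta$ as $\delta\to0$, uniformly over $E$. The limiting matrix is block triangular with diagonal blocks $S$ and $-I$.

Lemma 1 therefore applies to $\tilde E$ for small $\delta$. Shrink the new fast manifold to the basin of $\tilde E$, and choose $K$ inside the new set $U$.

Steps 1–4 of Appendix C use Assumption 3 only through Lemma 1 and compactness of the equilibrium set. The new map $\Phi$ is locally constant in $x$, so we may take $v^\circ=v\circ\Phi$, with $\Delta_0v^\circ=0$ exactly. The terms in $\eta^r$ then disappear from (8) and (16). Proposition 3(a) gives the bias bound.

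For the exit bound, use $V_2=u\circ\Phi$ and $h=\widehat u$ as in Appendix E.2, for the new system. Now $V_2$ depends locally only on the slow variables, so one step changes $h$ by at most $C(\varepsilon+\rho\eta)\le C\varepsilon$. Lemma 3 applies with $\alpha_1=\alpha_2=\varepsilon$. Together with the bound for $V_1$, this completes the proof. ∎

## Appendix F. A Markov example with an exact bias formula

Let $Y_k\in\{\pm1\}$ satisfy $\mathbb E[Y_{k+1}\mid Y_k]=qY_k$, where $|q|<1$. Put $c_q=(1+q)/(1-q)$. For $x,\theta\in\mathbb C$, take
$$
H=(1-|x|^2)x+iYx,\qquad F=x-\theta,\qquad f=\operatorname{Re}(x\overline\theta),
$$
where the overline denotes complex conjugation. Then $\mathcal M=\{|x|=1\}$, $E=\{|x|=1,\ \theta=x\}$, $S=-I$ and $f^\star=1$. With $s=\arg x$, formula (6) gives $\mathcal L=\frac12c_q\partial_s^2$.

For small steps, the set $K=\{\frac12\le|x|^2\le2,\ |\theta|\le2\}$ is forward invariant and so carries an invariant law. The squared modulus of $x$ follows the deterministic map $t\mapsto t[(1+\eta(1-t))^2+\eta^2]$. It converges to $t_\eta=1+(1-c)/\eta$, where $c=\sqrt{1-\eta^2}$.

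In stationarity, $m_k=x_k\overline{\theta_k}$ therefore satisfies
$$
m_{k+1}=(c+i\eta Y_k)\bigl((1-\varepsilon)m_k+\varepsilon t_\eta\bigr).
$$
Put $\alpha=\mathbb Em_k$, $\gamma=\mathbb E[m_kY_k]$ and $\alpha'=(1-\varepsilon)\alpha+\varepsilon t_\eta$. Then
$$
\alpha=c\alpha'+i\eta(1-\varepsilon)\gamma,\qquad \gamma=q\bigl[c(1-\varepsilon)\gamma+i\eta\alpha'\bigr].
$$
Solving these equations gives
$$
\pi f=\frac{t_\eta\,\varepsilon(1-d)}{\varepsilon(1-d)+d},\qquad d=1-c+\frac{q\eta^2(1-\varepsilon)}{1-qc(1-\varepsilon)}.
$$
Since $d=\frac12c_q\eta^2(1+O(\eta))$, we obtain, uniformly in $\rho$,
$$
\pi f=\frac1{1+c_q\eta^2/(2\varepsilon)}+O(\eta).
$$

This agrees with both theorems. Above the threshold, $\mathcal J_2f=f-1$ gives $b_{-1}=-c_q/2$. Below it, $g(\theta)=-\theta$ gives $\theta^\dagger=0$ and $\nu_{\theta^\dagger}f=0$.

## Appendix G. Proof of Theorem 5

**Step 1: Geometry and symmetry.** The fast averaged dynamics are
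$$
\dot M=M(I-M^\top M-\beta^2nn^\top),\qquad \dot n=(\beta^2I-M^\top M-\beta^2nn^\top)n.
$$
At $(I,0)$ the linearization is $(M',n')\mapsto(-M'-M'^\top,-(1-\beta^2)n')$. The update commutes with right multiplication by rotations. Hence Assumption 2 holds, with $d_0=1$, on the product of the circle and $\mathbb R^2$.

Let $s(W)$ be the angle of $\Phi(W)$. It is circle-valued, but its derivatives and small increments are real. Define
$$
\bar\Delta h(W)=\mathbb E\,h(W+\eta H(\xi,W))-h(W).
$$
The reflection $W\mapsto\operatorname{diag}(1,-1,1)\,W\operatorname{diag}(1,-1)$ commutes with $\bar\Delta$ and with the flow, and it reverses $s$. Any function that is rotation invariant and odd under this reflection vanishes on the circle.

Since $X_Hs=0$, we have $\bar\Delta s=\eta^2e_2+O(\eta^3)$, where $e_2$ is invariant and odd. So $\hat s=s+\eta\mathcal J_1e_2$ satisfies $\bar\Delta\hat s=\eta^3e_3+O(\eta^4)$. The function $e_3$ is again invariant and odd, and thus vanishes on the circle.

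**Step 2: The angular increment.** The increment of $\hat s$ is $\eta m+O(\eta^2)$, where $m=Ds\cdot H$. Write the polar decomposition of $M$ as $O_{s_0}B$. For any motion of $M$,
$$
\dot s_0=\frac{(O_{s_0}^\top\dot M)_{21}-(O_{s_0}^\top\dot M)_{12}}{\operatorname{Tr}B}.
$$
Along the flow, $O_{s_0}^\top\dot M=B-B^3-\beta^2Bnn^\top$. Its antisymmetric part is that of $-\beta^2(B-I)nn^\top$, which is cubic in the distance to the circle. Integrating in time shows that $s-s_0$ vanishes to third order on the circle.

At $W=(I,n)$, the upper block of $H$ is $-bn(a+bn)^\top$. Hence, at such points,
$$
m=-\tfrac b2(n_2a_1-n_1a_2)+O(|n|^2),\qquad q:=\mathbb Em^2=\tfrac{\beta^2}4|n|^2+O(|n|^3).
$$
By rotation invariance, $m$ vanishes on the whole circle. Thus $q$ and $\mathcal J_1q$ vanish there to second order. Integrating along the linearized flow gives
$$
\mathcal J_1q(I,n)=\frac{\beta^2|n|^2}{8(1-\beta^2)}+O(|n|^3).
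$$
At $(I,0)$, the update $H$ changes only $n$, by a vector $ba$ of squared length $2\beta^2$. Therefore $\frac14\mathbb E\,D^2\mathcal J_1q[H,H]=\omega$ on the circle.

**Step 3: The lift.** For smooth $v(s,\theta)$, let primes denote derivatives in $s$. Taylor's formula and Steps 1–2 give
$$
\bar\Delta v(\hat s,\theta)=\tfrac12\eta^2v''q+\eta^3e'+O(\eta^4).
$$
Here $e'$ vanishes on $\mathcal M$, because each of its terms contains $e_3$ or a factor $m$.

Put $h=v(\hat s,\theta)+\frac12\eta v''\mathcal J_1q$. Since $X_H(v''\mathcal J_1q)=-v''q$, we obtain
$$
\bar\Delta h=\eta^3e+O(\eta^4),\qquad e=\omega v''\ \text{ on }\mathcal M .
$$
Set $h^+(\xi,W)=h(W+\eta H(\xi,W))$. Independence of the inputs gives
$$
\Delta_0h^+(\xi,W)=(\bar\Delta h)(W+\eta H(\xi,W))=\eta^3e+O(\eta^4).
$$
Apply (15) with $j=3$, and truncate the resulting lift at degree three in $\eta$. This proves that $(3,\omega\partial_s^2)$ is a hidden clock.

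**Step 4: The predictor.** On $\mathcal M$ we have $\Lambda=0$ and $\bar F=O_s^\top w-(1+\lambda)\theta$. The function $v=O_s\theta$ therefore satisfies
$$
\mathcal Tv=w-(1+\lambda)v,\qquad \mathcal Lv=-\omega v.
$$
By (9) and Proposition 3(a),
$$
\bigl\|\varepsilon w-\bigl((1+\lambda)\varepsilon+\omega\eta^3\bigr)\pi_N(v\circ\Phi)\bigr\|\le C(\varepsilon+\eta^3)(\eta+\rho)+C/\bar N.
$$
The first part of (9) replaces $v\circ\Phi$ by $M\theta$, which proves (14).

Finally, while $W_k$ lies in a compact neighborhood of the circle,
$$
\|\theta_{k+1}\|\le(1-\varepsilon\lambda)\|\theta_k\|+C\varepsilon.
$$
Let $K$ be the product of such a neighborhood and the ball of radius $C/\lambda$. An exit can occur only through $W$, and Lemma 3 applied to $V_1$ gives $\mathbb P(T\le N)\le CNe^{-c/\eta}$. ∎
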